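# A Short Proof of Sixth-Order Convergence for a Newton-Type Method for Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang and Li introduced a three-step Newton-type method for nonlinear systems and proved by Taylor expansions that it converges locally with order six. We derive their theorem from one matrix identity and the mean value inequality. The last two steps of the method apply the same map, which contracts a small ball about the solution by a factor quadratic in the current error. The proof assumes only that the Jacobian is nonsingular at the solution and Lipschitz continuous near it, and it gives an explicit convergence ball and error bound. For functions of class $C^3$, the same identity also yields the error equation.

**Keywords:** nonlinear systems; Newton-type method; order of convergence; mean value inequality

**MSC:** 65H10

## 1. Introduction

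Let $\alpha$ be a solution of the system $F(x)=0$, where $F:D\subset\mathbb R^m\to\mathbb R^m$ and $D$ is open. If $F'(\alpha)$ is nonsingular and $F'$ is Lipschitz continuous near $\alpha$, then Newton's method [1,2],

$$x^{(k+1)}=x^{(k)}-F'(x^{(k)})^{-1}F(x^{(k)}),\tag{1}$$

converges locally with order two. Cordero, Martínez and Torregrosa [3] reached order four by adding a correction that needs no new matrix factorization. Wang and Li [4] applied this correction twice and obtained the method M6:

$$\begin{cases}
y^{(k)}=x^{(k)}-F'(x^{(k)})^{-1}F(x^{(k)}),\\
z^{(k)}=y^{(k)}-\bigl(2I-F'(x^{(k)})^{-1}F'(y^{(k)})\bigr)F'(x^{(k)})^{-1}F(y^{(k)}),\\
x^{(k+1)}=z^{(k)}-\bigl(2I-F'(x^{(k)})^{-1}F'(y^{(k)})\bigr)F'(x^{(k)})^{-1}F(z^{(k)}).
\end{cases}\tag{2}$$

Their main result [4, Theorem 1] is that M6 converges locally with order six when $F$ is sufficiently differentiable and $F'$ is nonsingular on $D$. Its proof expands the function values, the Jacobians and the inverse Jacobian about $\alpha$, and follows the coefficients through the three steps.

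Several authors have analyzed high-order methods without such expansions. Argyros and George [5] studied a sixth-order scheme under hypotheses on the first derivative only. Muniyasamy et al. [6] obtained the orders of two methods of Hueso et al. without Taylor series. Saxena et al. [7] treated a fifth-order Newton–Traub method under Lipschitz-type conditions on $F'$, with a separate estimate for each step.

Our aim is a short proof of the theorem of Wang and Li under the hypotheses stated above for Newton's method. The proof combines three classical ideas:

- A step with a frozen matrix is viewed as a contraction, as in the analysis of the chord and Shamanskii methods [1,2].
- The function is normalized by its Jacobian, as in the affine invariant theory of Deuflhard and Heindl [8].
- The matrix in the corrections is one step of Schulz's iteration [9] for $F'(y^{(k)})^{-1}$, started at $F'(x^{(k)})^{-1}$. Such a step squares the residual: $I-(2I-XB)XB=(I-XB)^2$. This fact also underlies the methods of Moser–Ulm type [10], and identity (7) below is a two-point form of it.

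We know of no earlier proof for M6 along these lines.

Section 2 contains the proof and, as a supplement, the error equation. Section 3 compares the proof with the original one. Section 4 gives an example in which the order is exactly six, and Section 5 concludes.

## 2. The Method and Analysis of Convergence

We use any norm on $\mathbb R^m$ and the induced matrix norm. Convergence with order six means that $x^{(k)}\to\alpha$ and $\|x^{(k+1)}-\alpha\|\le C\|x^{(k)}-\alpha\|^6$ for some constant $C$. As in [4], faster convergence for particular functions is not excluded.

Our only tool is the mean value inequality: if $S$ is of class $C^1$ and $\|S'\|\le q$ on the segment from $u$ to $v$, then $\|S(u)-S(v)\|\le q\|u-v\|$.

**Theorem 1.** *Let $F(\alpha)=0$. Suppose that $F'$ exists and is Lipschitz continuous near $\alpha$, and that $F'(\alpha)$ is nonsingular. Then M6 converges to $\alpha$ with order six from every starting point close enough to $\alpha$.*

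*More precisely, there are a closed ball $U\subset D$ of radius $r>0$ about $\alpha$ and a constant $L>0$ such that $Lr\le 1/3$, $F'$ is nonsingular on $U$, and*

$$\|F'(x)^{-1}(F'(u)-F'(v))\|\le L\|u-v\|\qquad(x,u,v\in U).\tag{3}$$

*For any such $U$ and $L$ and any $x^{(0)}\in U$, the iterates (2) are well defined, remain in $U$, converge to $\alpha$ and satisfy*

$$\|x^{(k+1)}-\alpha\|\le 16L^5\|x^{(k)}-\alpha\|^6.\tag{4}$$

**Proof.** By continuity, $F'(x)^{-1}$ exists and is bounded near $\alpha$. Hence (3) holds on a small ball, which we shrink until $Lr\le1/3$.

Fix $x=x^{(k)}\in U$ and put

$$\rho=\|x-\alpha\|,\qquad h=L\rho\le\tfrac13,\qquad G(w)=F'(x)^{-1}F(w).$$

Then $G(\alpha)=0$, $G'(x)=I$, and $G'$ is $L$-Lipschitz on $U$. Method (2) reads $y=N(x)$, $z=T(y)$, $x^{(k+1)}=T(z)$, where the maps

$$N(w)=w-G(w),\qquad T(w)=w-(2I-G'(y))G(w)\tag{5}$$

both fix $\alpha$. On the segment from $\alpha$ to $x$, the matrix $N'(w)=G'(x)-G'(w)$ has norm at most $h$. By the mean value inequality,

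$$y\in V:=\{w:\|w-\alpha\|\le h\rho\}\subset U.\tag{6}$$

In particular, $T$ is well defined. Its derivative is $I-2G'(w)+G'(y)G'(w)$, that is,

$$T'(w)=\bigl(G'(y)-G'(w)\bigr)+\bigl(I-G'(y)\bigr)\bigl(I-G'(w)\bigr).\tag{7}$$

The ball $V$ has diameter $2h\rho$, and its points lie within $4\rho/3$ of $x$. Since $I=G'(x)$, for every $w\in V$ we get

$$\|T'(w)\|\le L\|y-w\|+L^2\|x-y\|\,\|x-w\|\le 2h^2+\tfrac{16}{9}h^2\le4h^2<1.\tag{8}$$

By the mean value inequality, $\|T(w)-\alpha\|\le4h^2\|w-\alpha\|$ on $V$, so $T$ maps $V$ into itself. Applying $T$ twice to $y$ gives

$$\|x^{(k+1)}-\alpha\|\le(4h^2)^2\,h\rho=16L^5\rho^6.$$

This is (4). The bound is at most $\frac{16}{243}\rho$, so by induction the iterates remain in $U$ and converge to $\alpha$. ∎

A function of class $C^2$ has a locally Lipschitz derivative, so Theorem 1 contains [4, Theorem 1] in full.

The proof in [4] also produces the leading term of the error. This term is not needed for Theorem 1, but it can be read off from (7).

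**Theorem 2.** *In addition to the hypotheses of Theorem 1, let $F$ be of class $C^3$ near $\alpha$. Put $e=x^{(k)}-\alpha$ and $A_2=\frac12F'(\alpha)^{-1}F''(\alpha)$, and define the matrices $P=A_2(e,\cdot)$ and $Q=A_2(Pe,\cdot)$. Then, as $e\to0$,*

$$x^{(k+1)}-\alpha=(4P^2+2Q)(4P^2+Q)Pe+O(\|e\|^7).\tag{9}$$

**Proof.** Keep the notation above. On the ball of radius $\rho$ about $\alpha$ we have $G''=2A_2+O(\rho)$. Thus, uniformly for $u,v$ in that ball,

$$G'(u)-G'(v)=2A_2(u-v,\cdot)+O(\rho\|u-v\|).\tag{10}$$

For $S=N$ and $S=T$ we use

$$S(w)-\alpha=\int_0^1S'(\alpha+t(w-\alpha))\,(w-\alpha)\,dt.\tag{11}$$

By (10), $N'(\alpha+te)=2(1-t)P+O(\rho^2)$, so $y-\alpha=Pe+O(\rho^3)$. Also, $I-G'(w)=2P+O(\rho^2)$ for $w\in V$. Hence (7) and (10) give

$$T'(w)=4P^2+2Q-2A_2(w-\alpha,\cdot)+O(\rho^3)\qquad(w\in V).$$

At $w=\alpha+t(y-\alpha)$ the third term is $-2tQ+O(\rho^3)$, so (11) yields

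$$z-\alpha=(4P^2+Q)Pe+O(\rho^5).$$

On the segment from $\alpha$ to $z$ the third term is $O(\rho^4)$, and (11) yields (9). ∎

For $m=1$ we have $Q=P^2=A_2^2e^2$, and the leading term in (9) is $30A_2^5e^6$, as found in [4]. For $m\ge2$, the notation of [4] writes both $P^2$ and $Q$ as $A_2^2e^2$. We keep them apart because they can differ: if $A_2(u,v)=(u_2v_2,u_1v_1)$ and $e=(t,0)$ with $t\ne0$, then $P^2=0$ and $Q\ne0$.

## 3. Comparison of the Proofs

Table 1 lists what each proof of sixth-order convergence uses and provides.

**Table 1.** The two convergence proofs for M6.

| | Proof in [4] | Proof of Theorem 1 |
|---|---|---|
| Smoothness | third-order Taylor expansion of $F$ | $F'$ Lipschitz |
| Quantities expanded | $F(x)$, $F(y)$, $F(z)$, $F'(x)$, $F'(y)$, $F'(x)^{-1}$ | none |
| Source of the cancellation | comparison of coefficients | identity (7) |
| Second and third steps | computed in turn | one estimate, (8) |
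| Convergence ball and error bound | not given | explicit |

Identity (7) also explains the order. Its first term is $O(\rho^2)$ because $y$ and $w$ both lie within $O(\rho^2)$ of the solution. Its second term is a product of two factors of size $O(\rho)$. Each correction therefore adds two to the order of Newton's method.

Nothing in the argument depends on the number of corrections. Under the hypotheses of Theorem 1, applying $T$ to $y$ a total of $p\ge1$ times gives

$$\|x^{(k+1)}-\alpha\|\le4^pL^{2p+1}\|x^{(k)}-\alpha\|^{2p+2}.\tag{12}$$

The case $p=1$ is the fourth-order method of [3], and the case $p=2$ is M6.

## 4. Numerical Example

Take $m=1$, $F(x)=x+x|x|$ and $\alpha=0$. Since $F''(0)$ does not exist, the expansions of [4] are unavailable. However, $F'(x)=1+2|x|$, so Theorem 1 applies with $L=2$ and $r=1/6$.

For $0<x\le1/6$, direct substitution in (5) gives

$$y=\frac{x^2}{1+2x},\qquad T(w)=w\left[\frac{2y-w}{1+2x}+\frac{2(x-y)(2x-w)}{(1+2x)^2}\right]\quad(0<w\le y).\tag{13}$$

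The bracket is positive, and it is less than one by (8). All iterates are therefore positive and coincide with those for the polynomial $x+x^2$. Theorem 2, applied to this polynomial, shows that $x^{(k+1)}/(x^{(k)})^6\to30$. Table 2 illustrates this limit.

**Table 2.** One iteration of M6, computed from (13) to three significant digits.

| $x^{(0)}$ | $y^{(0)}$ | $z^{(0)}$ | $x^{(1)}$ | $x^{(1)}/(x^{(0)})^6$ |
|---|---|---|---|---|
| $10^{-1}$ | $8.33\times10^{-3}$ | $2.61\times10^{-4}$ | $1.02\times10^{-5}$ | 10.2 |
| $10^{-2}$ | $9.80\times10^{-5}$ | $4.66\times10^{-8}$ | $2.67\times10^{-11}$ | 26.7 |
| $10^{-3}$ | $9.98\times10^{-7}$ | $4.96\times10^{-12}$ | $2.96\times10^{-17}$ | 29.6 |

Appending the equations $x_2=\dots=x_m=0$ to either scalar equation shows that the exponent six in Theorem 1 cannot be increased in any dimension, even for polynomial systems.

## 5. Conclusions

One iteration of M6 is a Newton step followed by two applications of a map whose contraction factor is quadratic in the current error. This proves local convergence with order six whenever the Jacobian is nonsingular at the solution and Lipschitz continuous near it. The exponent is sharp, and for functions of class $C^3$ the identity behind the proof also gives the error equation.

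## References

1. Ortega, J.M.; Rheinboldt, W.C. *Iterative Solution of Nonlinear Equations in Several Variables*; Academic Press: New York, NY, USA, 1970.
2. Kelley, C.T. *Iterative Methods for Linear and Nonlinear Equations*; SIAM: Philadelphia, PA, USA, 1995.
3. Cordero, A.; Martínez, E.; Torregrosa, J.R. Iterative methods of order four and five for systems of nonlinear equations. *J. Comput. Appl. Math.* **2009**, *231*, 541–551.
4. Wang, X.; Li, Y. An efficient sixth-order Newton-type method for solving nonlinear systems. *Algorithms* **2017**, *10*, 45.
5. Argyros, I.K.; George, S. Ball analysis for an efficient sixth convergence order-scheme under weaker conditions. *Adv. Theory Nonlinear Anal. Appl.* **2021**, *5*, 445–453.
6. Muniyasamy, M.; Godavarma, G.; George, S.; Bate, I.; Senapati, K. On obtaining convergence order of a fourth and sixth order method of Hueso et al. without using Taylor series expansion. *J. Comput. Appl. Math.* **2024**, *452*, 116136.
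7. Saxena, A.; Jaiswal, J.P.; Pardasani, K.R. Convergence criteria of a three step scheme under generalized Lipschitz condition in Banach spaces. *arXiv* **2022**, arXiv:2203.00240.
8. Deuflhard, P.; Heindl, G. Affine invariant convergence theorems for Newton's method and extensions to related methods. *SIAM J. Numer. Anal.* **1979**, *16*, 1–10.
9. Schulz, G. Iterative Berechnung der reziproken Matrix. *Z. Angew. Math. Mech.* **1933**, *13*, 57–59.
10. Hald, O.H. On a Newton–Moser type method. *Numer. Math.* **1975**, *23*, 411–425.
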